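# Deciding Almost-Sure Temporal Specifications on Brownian Motion with Polyhedral Hysteretic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear temporal logic (LTL) formulas hold with probability one for a Brownian motion with constant drift and constant nondegenerate covariance. Formulas are read on a hysteretic label with polyhedral switching sets. The dimension is arbitrary and the sets may be unbounded, so the process can escape to infinity while its label switches forever. After projecting out the drift, we show that in three or more remaining dimensions the behaviours at distance $2^k$ fall into three classes, with probabilities of order $1$, of order $1/k$, and $O(k^{-2}\log^2k)$. The second class comes from visits to faces of codimension two. It recurs forever, although two such visits in close succession do not. We describe the classes by nested minimal ideals and reduce almost-sure satisfaction of every $\omega$-regular specification to satisfaction on ultimately periodic words. Consequently, the verdict does not depend on the covariance, and almost-sure LTL verification is PSPACE-complete for rational data. For half-space switching sets, a finite Markov chain with the same almost-sure formulas exists exactly when at most two independent threshold functionals vanish on the drift.

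**Index Terms.** Brownian motion, decidability, hyperplane arrangements, hysteresis, linear temporal logic, qualitative verification.

## I. Introduction

Bahari Kordabad, Majumdar, Mamduhi and Soudjani [1] interpret LTL on a stochastic differential equation (SDE) through a hysteretic label. They prove that a formula holds almost surely exactly when a certificate exists. Their certificates range over all measurable functions, so this equivalence gives no algorithm. We ask which formulas hold almost surely for the simplest SDE, a Brownian motion with drift, and whether they can be recognized.

For finite Markov chains, almost-sure LTL verification depends only on the transition graph and is PSPACE-complete [2]–[4]. The underlying fact is fairness: every finite path that remains possible is taken infinitely often. Decisiveness extends such arguments to some infinite chains and general state spaces [5], [6]. For probabilistic multi-counter automata, whose finite control steers the walk, almost-sure reachability of two simultaneous zeros is undecidable [7]. Finite abstractions of nonlinear systems that are complete up to a perturbation are constructed in [8].

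In continuous time, a spectral criterion decides whether a linear SDE with nondegenerate noise almost surely reaches a bounded neighbourhood of the origin [9]. Classical integral tests tell whether Brownian motion returns forever to a shrinking disc or to a tube [10], [11]. These results concern visits to one set. We know of no earlier procedure that decides full LTL for Brownian motion in three or more dimensions.

The obstacle is that fairness fails. Take three independent Brownian motions, and switch proposition $i$ on when coordinate $i$ reaches $1$ and off when it reaches $-1$. Record the index of each switch. Every finite word over $\{1,2,3\}$ has positive probability from every state. Nevertheless, almost surely $121$ and $131$ occur infinitely often, while $123$ occurs only finitely often. Moreover, from some time on, all eight truth assignments appear between any $121$ and any later $131$. The last constraint reflects the fact that $\sum 1/k$ diverges and $\sum 1/k^2$ converges.

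We find all $\omega$-regular constraints of this kind. Each path is summarized by its effect on the specification, and the effects produced far from the origin are identified with products of minimal ideals. Several ingredients have precedents. The rate $1/k$ underlies the tests in [10], [11]. Comparing series of vanishing transition probabilities is familiar from simulated annealing [12], [13]. Minimal ideals govern random products [14] and zero-one laws for regular languages [15], and monoids describe competing convergence speeds in [16]. Our algorithm uses backward determinism, as does [4].

For constant nondegenerate coefficients and polyhedral switching sets, we contribute:

- A classification of the effects produced at each large scale into three orders of probability, when the effective dimension is at least three (Theorem 1).
- An exact combinatorial criterion for positive and almost-sure satisfaction of $\omega$-regular specifications, in every dimension (Theorem 2).
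- PSPACE-completeness of both problems for LTL and rational data (Theorem 3).
- For half-space switching sets, a characterization of when a finite Markov chain has the same almost-sure formulas (Theorem 4).

Section II states the problem, and Section III introduces effects. Section IV describes the long-run behaviour of the trace. Section V gives the algorithm and treats finite abstractions. Sections VI and VII contain examples and concluding remarks. Proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Stochastic System Model

Let $W$ be a standard Brownian motion, and consider

$$
\mathrm dX_t=b\,\mathrm dt+g\,\mathrm dW_t,\qquad X_0=x\in\mathbb R^n. \tag{1}
$$

**Assumption 1 (Constant Nondegenerate Coefficients).** The vector $b$ and the matrix $g$ are constant, and $gg^\top$ is positive definite.

### B. Temporal Specifications

Let $\mathsf{AP}$ be a finite set of propositions and $\Sigma=2^{\mathsf{AP}}$. Each proposition $a$ has an activation set $A^1_a$ and a deactivation set $A^0_a$.

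**Assumption 2 (Polyhedral Switching Sets).** For each $a$, the sets $A^1_a$ and $A^0_a$ are disjoint finite unions of closed convex polyhedra. The polyhedra may be unbounded or lower-dimensional.

We recall the label of [1]. For $h\in\Sigma$, put

$$
B_h=\bigcup_{a\notin h}A^1_a\ \cup\ \bigcup_{a\in h}A^0_a ,
$$

and call $h$ *consistent* with $y$ if $y\notin B_h$. The label $\Lambda$ starts from a consistent letter and keeps its current value $h$ until the path meets $B_h$. At that moment, each proposition whose set in this union has been met changes its value. A continuous path causes finitely many switches in bounded time [1, Thm. 2]. The trace $\operatorname{tr}(\Lambda)$ lists the successive letters and is padded with the final letter if switching stops. We write $\mathbb P_{(x,h)}$ for the law with initial letter $h$.

A specification $\varphi$ is an $\omega$-regular subset of $\Sigma^\omega$, such as the set of models of an LTL formula. It is *recognized* by a morphism $\eta$ from $\Sigma^*$ to a finite monoid [17]. This means that, for nonempty words with $\eta(w_i)=\eta(w_i')$ for all $i$,

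$$
w_0w_1\cdots\models\varphi\iff w_0'w_1'\cdots\models\varphi .
$$

We fix such an $\eta$. By adjoining an identity, we arrange that only the empty word is mapped to $1$.

### C. Almost-Sure Decision Problem

> **Problem 1 (Qualitative Verification).** Given rational $b$, $g$, $x$ and rational inequalities for the polyhedra, satisfying Assumptions 1 and 2, a letter $h$ consistent with $x$, and an LTL formula $\varphi$, decide whether $\mathbb P_{(x,h)}(\operatorname{tr}(\Lambda)\models\varphi)$ equals one, and whether it is positive.

The dimension is part of the input. Both assumptions are in force throughout.

## III. Finite Summaries of Paths

This section defines the finite objects in which the answer is expressed.

### A. Cells and Effects

Let $\mathcal H$ be the set of distinct hyperplanes $H=\{\ell_H=\kappa_H\}$ that define the polyhedra, where each $\ell_H$ is linear. A *cell* is a nonempty set obtained by prescribing the sign of every $\ell_H-\kappa_H$. Cells of codimension zero and one are *chambers* and *facets*. A point or a continuous path is *admissible* if it lies in the union of the chambers and facets. From an admissible point, $X$ is almost surely admissible, because it avoids affine subspaces of codimension two.

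The *effect* of an admissible path on a compact interval consists of its first and last cells and, for every letter $h$ consistent with the first cell, two items:

- the final letter $h\cdot\alpha$;
- the image $\eta_h(\alpha)$ of the word of letters that are left at the switches.

Here $\alpha$ denotes the effect. There are finitely many effects. Concatenation defines an associative product $\alpha\beta$ whenever $\alpha$ ends in the cell where $\beta$ starts. A *loop* is an effect with equal end cells. We write $X[s,t]$ for the effect of $X$ on $[s,t]$.

An infinite composable sequence of effects, together with an initial letter, *satisfies* $\varphi$ if a concatenation of representing paths does. By the choice of $\eta$, this does not depend on the representatives. It is also unchanged when finite blocks are replaced by their products.

An *elementary* effect is that of a segment from a chamber to one of its facets, or of the reverse segment.

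**Lemma 1 (Elementary Effects).**

(a) The effect of an admissible path is a product, possibly empty, of elementary effects between cells that the path meets.

(b) Let $D$ be open and convex and meet every cell, and let $\alpha$ lead from a chamber $E$ to a chamber $E'$. Let $Y\subset D\cap E$ be compact and $Y'\subset D\cap E'$ be nonempty and open. Uniformly over starting points in $Y$, with positive probability $X$ stays in $D$ during $[0,1]$, ends in $Y'$, and has $X[0,1]=\alpha$.

### B. Minimal Ideals

Call a nonempty set $\mathcal S$ of effects a *system* if it is closed under defined products and contains an effect from each of its end cells to each of them. Its *minimal ideal* is

$$
K(\mathcal S)=\{\alpha\in\mathcal S:\ \alpha\in\mathcal S\beta\mathcal S\text{ for every }\beta\in\mathcal S\}.
$$

Thus, an element of $K(\mathcal S)$ can be represented by a path that contains any prescribed path with effect in $\mathcal S$. The following facts are standard for finite semigroups.

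**Lemma 2 (Minimal Ideals).** Let $\mathcal S$ be a system and $K=K(\mathcal S)$.

(a) $\mathcal SK\cup K\mathcal S\subseteq K$, and $K$ contains an idempotent loop at every end cell of $\mathcal S$.

(b) If $\alpha\in K$, $\beta\in\mathcal S$ and $\alpha\beta$ is defined, then $\alpha\beta\beta'=\alpha$ for some $\beta'\in\mathcal S$.

(c) If $e\in K$ is an idempotent loop, then $e\mathcal Se$ is a finite group with identity $e$.

(d) For such an $e$, let $u,\beta_1,\beta_2,\dots$ be effects with $ue$ defined and $e\beta_ie\in\mathcal S$ for all $i$. Then $u,e,\beta_1,e,\beta_2,\dots$ satisfies $\varphi$ if and only if $ue^\omega=(u,e,e,\dots)$ does.

### C. Wall and Ridge Passages

Only hyperplanes parallel to the drift are met at large times. Put

$$
\mathcal H_b=\{H\in\mathcal H:\ell_H(b)=0\},\qquad d=\dim\operatorname{span}\{\ell_H:H\in\mathcal H_b\}.
$$

We call $d$ the *effective dimension*. The cells of the arrangement $\{\ker\ell_H:H\in\mathcal H_b\}$ are *cones*. Cones of codimension zero, one and two are *sectors*, *walls* and *ridges*. The smallest cone $F_0$ has codimension $d$.

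The *star* $\operatorname{St}(F)$ of a cone $F$ is the open convex set of points $y$ such that $\ell_H(y)-\kappa_H$ has

- the sign of $\ell_H(b)$, for each $H\notin\mathcal H_b$;
- the sign of $\ell_H$ on $F$, for each $H\in\mathcal H_b$ with $\ell_H|_F\ne0$.

The star of a sector is a chamber, which we call *wide*. The effects of admissible paths in $\operatorname{St}(F)$ form a system $\mathcal C_F$.

**Definition 1 (Passages).** A *wall passage* at a wall $F$ is an element of $K(\mathcal C_F)$ whose end cells are both wide. The system $\mathcal Q$ consists of all products of wall passages and the identities of the wide chambers. For a ridge $R$, define $\mathcal Q_R$ in the same way, using only walls and sectors whose closures contain $R$. The *ridge passages* are

$$
\mathcal R_R=K(\mathcal Q_R)\,K(\mathcal C_R)\,K(\mathcal Q_R),\qquad \mathcal R=\bigcup_R\mathcal R_R .
$$

The *tail system* is

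$$
\mathcal D=\begin{cases}\mathcal C_{F_0},&d\le2,\\[2pt] \bigcup_{j\ge0}K(\mathcal Q)\bigl(\mathcal R\,K(\mathcal Q)\bigr)^j,&d\ge3.\end{cases} \tag{2}
$$

For $d\ge3$, cones of codimension three or more do not appear in (2), and successive ridge passages are separated by an element of $K(\mathcal Q)$.

**Lemma 3 (Local Problems).** Let $gg^\top=I$, let $F$ be a cone of codimension $j$, and let $\pi$ be the orthogonal projection onto $(\operatorname{span}F)^\perp\cong\mathbb R^j$. Then $\pi$ maps the cells in $\operatorname{St}(F)$ bijectively onto the cells of

$$
\{\pi H:H\in\mathcal H_b,\ \ell_H|_F=0\}.
$$

The sets $\pi(A^i_a\cap\operatorname{St}(F))$ satisfy Assumption 2, and a path in $\operatorname{St}(F)$ has the same label as its projection. The process $\pi X$ is a standard Brownian motion. The effects of this *local problem* are $\mathcal C_F$, and its cones correspond to the cones whose closures contain $F$.

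Call a problem *reduced* if $b=0$, $gg^\top=I$, $d=n$, $\|\ell_H\|=1$ and $|\kappa_H|\le1$ for all $H$. After a linear change of coordinates and a rescaling of time, all local problems are reduced.

## IV. Long-Run Behaviour of the Trace

We first estimate what happens at one large scale and then combine the scales. Fix a wide chamber $O$.

### A. Three Orders of Probability

Consider a reduced problem with $n\ge3$. Let $Y$ be a closed ball of radius at most $1/4$, centred at a unit vector and contained in the sector of $O$. Let $\tau_j$ be the exit time from the ball of radius $2^j$ about the origin.

A *cycle from level $k$* starts in $2^kY$ and ends at $T=\tau_J$, where $J$ is the least $j>k$ with $X_{\tau_j}\in2^jY$. For large $k$, its effect $\xi=X[0,T]$ is a loop at $O$. Let $Q$ and $P$ be the sets of loops at $O$ in $\mathcal Q$ and in $\mathcal Q\mathcal R\mathcal Q$, respectively.

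**Theorem 1 (Three Orders of Probability).** For a reduced problem with $n\ge3$, there are $c,C>0$ such that, for all large $k$ and all starting points in $2^kY$:

(a) $\mathbb P(\xi=\alpha)\ge c$ for every $\alpha\in Q$, and $\mathbb P(\xi=\alpha)\ge c/k$ for every $\alpha\in P$.

(b) $\mathbb P(\xi\notin Q)\le C/k$.

(c) $\mathbb P(\xi\notin Q\cup P)\le C(\ln k)^2/k^2$.

The bound in (c) is summable. The matching orders in (a) and (b) let any prescribed finite sequence of ridge passages occur without interruption.

### B. Exact Periodic Criterion

**Theorem 2 (Periodic Criterion).** Let Assumptions 1 and 2 hold, let $h$ be consistent with $x$, and let $\varphi$ be $\omega$-regular. Let $E_x$ be any chamber whose closure contains $x$, and let $e\in K(\mathcal D)$ be any idempotent loop at $O$. With initial letter $h$:

(a) $\mathbb P_{(x,h)}(\operatorname{tr}(\Lambda)\models\varphi)>0$ if and only if $ue^\omega\models\varphi$ for some effect $u$ from $E_x$ to $O$.

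(b) $\mathbb P_{(x,h)}(\operatorname{tr}(\Lambda)\models\varphi)=1$ if and only if $ue^\omega\models\varphi$ for every such $u$.

Thus, for a given specification, one periodic path can stand in for the tail of almost every trajectory. The definition of $\mathcal D$ involves no probabilities, which gives the following consequence.

**Corollary 1 (Independence of the Noise).** Under Assumptions 1 and 2, positive and almost-sure satisfaction do not depend on $g$. They depend on $b$ only through the signs of the numbers $\ell_H(b)$.

## V. Decision Procedure and Finite Abstractions

### A. Deciding LTL in Polynomial Space

The number of effects can be doubly exponential, so the algorithm works with their action on configurations.

We use the tableau of [18]. For a set $p$ of subformulas of $\varphi$ and a letter $h$, define a set $p^h$ by induction on subformulas:

- propositions are read from $h$, and Boolean connectives are evaluated as usual;
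- $\bigcirc\psi\in p^h$ if and only if $\psi\in p$;
- $\psi\,\mathcal U\chi\in p^h$ if and only if $\chi\in p^h$, or both $\psi\in p^h$ and $\psi\,\mathcal U\chi\in p$.

The *flags* are the until-subformulas and an extra symbol $*$. A set $p$ *raises* $*$ always, and raises $\psi\,\mathcal U\chi$ if $\chi\in p$ or $\psi\,\mathcal U\chi\notin p$. A sequence with $p_i=p_{i+1}^{h_i}$ lists the true subformulas along $h_0h_1\cdots$ exactly when every flag is raised infinitely often. Hence $\varphi$ is recognized by the maps

$$
\eta(h):(p,I)\mapsto\bigl(p^h,\ I\cup\{\text{flags raised by }p^h\}\bigr),
$$

where $I$ is a set of flags and $\eta(h_0\cdots h_j)=\eta(h_0)\circ\cdots\circ\eta(h_j)$.

A *configuration* is $z=(E,h,\theta)$, where $E$ is a chamber or facet, $h$ is consistent with $E$, and $\theta=(p,I)$. For $\alpha$ from $E$ to $E'$, write

$$
(E,h,\theta)\xrightarrow{\alpha}(E',h',\theta')\quad\text{if}\quad h'=h\cdot\alpha,\ \ \theta=\eta_h(\alpha)(\theta').
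$$

Letters are thus determined forwards, and tableau states backwards. For a system $\mathcal S$, write $z\to z'$ if some $\alpha\in\mathcal S$ relates them. We use the same notation for the projections $\bar z=(E,h)$. Call $z$ *central* if:

- (C1) $\bar z\to\bar z'$ implies $\bar z'\to\bar z$;
- (C2) $z'\to z$ and $\bar z\to\bar z'$ together imply $z\to z'$.

**Lemma 4 (Runs through a Minimal Ideal).** An element of $K(\mathcal S)$ relates $s$ to $t$ if and only if $s\to z\to t$ for some central $z$.

**Theorem 3 (Complexity).** Both questions in Problem 1 are PSPACE-complete.

By [1, Thm. 6(c)], almost-sure satisfaction is equivalent to the existence of a Streett certificate. For this class of systems, Theorem 3 therefore also decides whether such a certificate exists.

### B. Finite Abstractions

A *finite abstraction* is a finite Markov chain, with states labelled in $\Sigma$ and an initial distribution, that almost surely satisfies the same LTL formulas as $\operatorname{tr}(\Lambda)$.

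**Theorem 4 (Dimension Threshold).** Under Assumptions 1 and 2, a finite abstraction exists if $d\le2$. If $d\ge3$ and the switching sets are half-spaces

$$
A^1_a=\{\ell_a\ge\kappa^1_a\},\qquad A^0_a=\{\ell_a\le\kappa^0_a\},\qquad \kappa^0_a<\kappa^1_a,
$$

then no finite abstraction exists.

## VI. Examples

### A. Signs of Three Brownian Motions

Return to the example of the Introduction, now with any nondegenerate covariance. Here $d=3$, the sectors are the octants, and the ridges are the half-axes. Almost surely:

1. The factors $121$ and $131$ occur infinitely often.
2. For each $j\ge1$, the factor $12^j3$ occurs finitely often, but factors in $12^+3$ occur infinitely often.
3. Eventually, all eight letters appear between each $121$ and each later $131$.
4. Statement 3 fails if $131$ is replaced by the pattern $13^+1$.

These properties are $\omega$-regular for each fixed $j$ and ignore finite prefixes. By Theorem 2, each can be checked on one convenient representative of $e$.

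For Statement 1, insert ridge passages whose middle parts contain the required factors. Statement 2 is established in the proof of Theorem 4. That proof, with $j=1$ and applied to each index, gives a representative in which an isolated switch and both its neighbours lie in one ridge passage. Then $121$ and $131$ lie in different ridge passages. Representing each factor from $K(\mathcal Q)$ by a path through all eight wide chambers gives Statement 3.

For Statement 4, take a passage at the positive third half-axis that contains $121$ and ends in the positive octant. Let the next factor from $K(\mathcal Q)$ begin with wall passages that switch $1$, $3$ and $1$, each returning to that octant. Propositions $2$ and $3$ are never both false on this stretch, and the stretch can be inserted into $e$.

### B. Rankings of Brownian Particles

Let the coordinates of $X$ be particles with drifts $b_1,\dots,b_n$. For each pair, switch a proposition on when $X^i-X^j\ge\rho$ and off when $X^i-X^j\le-\rho$, where $\rho>0$. If the drifts take $s$ distinct values, then $d=n-s$. The ranking of three particles with equal drifts therefore has a finite abstraction, and that of four does not. Theorem 3 applies to both.

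## VII. Conclusion

For Brownian motion with drift and polyhedral hysteretic labels, almost-sure satisfaction is determined by the switching sets and the signs of the drift. For LTL it has the same complexity as for finite Markov chains, even when no finite abstraction exists.

The results are qualitative and do not compute probabilities strictly between zero and one. The proofs use constant coefficients, nondegenerate noise and flat boundaries. Curved switching sets and state-dependent coefficients remain to be treated.

## Appendix

Constants $c,C>0$ may change from line to line. They do not depend on the scale parameters or on the starting point within its stated range. We use the strong Markov property and the following facts about standard Brownian motion [20].

- **(F1)** From radius $s\in(r_1,r_2)$, radius $r_2$ is reached before $r_1$ with probability $(s-r_1)/(r_2-r_1)$ on the line and $\ln(s/r_1)/\ln(r_2/r_1)$ in the plane. In $\mathbb R^3$, radius $r_1$ is ever reached with probability $r_1/s$. The mean exit time from a ball of radius $r$ is at most $r^2$.
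- **(F2)** From radius at most $3r/4$, the hitting distribution of the sphere of radius $r$ has density between $c$ and $C$ relative to the uniform distribution. In the plane, this also holds from radius at least $2r$.
- **(F3)** Every uniform neighbourhood of a continuous path from the starting point has positive probability. The bound is locally uniform in the starting point, and this remains true for (1).

### A. Proofs of Section III

**Proof of Lemma 1.** For a facet $\Phi$, let $U_\Phi$ be the open set formed by $\Phi$ and its two chambers. Each $B_h$ is a closed union of cells, so a letter consistent with $\Phi$ is consistent with both chambers. A path in $U_\Phi$ can therefore switch only when it first meets $\Phi$. Its effect is determined by its end cells and by whether it meets $\Phi$, and is a product of at most two elementary effects. By compactness, an admissible path splits into finitely many pieces, each in a chamber or in some $U_\Phi$. This proves (a).

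Touching a facet and returning has the same effect as crossing it twice. Hence $\alpha$ in (b) is represented by a polygonal path in $D$, from any given point of $Y$ into $Y'$, whose pieces either stay in a chamber or join the two chambers of some $U_\Phi$ inside $U_\Phi$. All sufficiently close paths have the same description. Now apply (F3) and the compactness of $Y$. ∎

**Proof of Lemma 2.** (a) The ideal property is immediate. A product of all elements of $\mathcal S$, with connecting effects inserted, lies in $K$. Extend it to a loop at the required cell and take an idempotent power.

(b) Write $\alpha=u\alpha\beta v$, so that $\alpha=u^i\alpha(\beta v)^i$ for all $i$. If $(\beta v)^i$ is idempotent, then $\alpha(\beta v)^i=\alpha$.

(c) For $\lambda\in e\mathcal Se$, part (b) gives $e\lambda\beta'=e$. Thus $e\beta'e$ is a right inverse of $\lambda$ in the monoid $e\mathcal Se$.

(d) Replace each $e$ by $e,e$ and regroup as $u,e,\lambda_1,\lambda_2,\dots$, where $\lambda_i=e\beta_ie\in e\mathcal Se$. Some value $\lambda$ occurs infinitely often among the partial products of the $\lambda_i$. By cancellation in the group, the sequence regroups as $u,\lambda,e,e,\dots$. Since $e$ is a power of $\lambda$, both this sequence and $ue^\omega$ are regroupings of $u\lambda^\omega$. ∎

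**Proof of Lemma 3.** The signs of all hyperplanes not listed in the statement are fixed on $\operatorname{St}(F)$. Any compact set is moved into $\operatorname{St}(F)$ by adding $sw+tb$, where $w\in F$ and first $s$, then $t$, is large. This does not change its projection, since $b\in\operatorname{span}F$. The claims about cells, labels and effects follow.

The projected switching sets are disjoint unions of cells. They are closed because $\pi$ is an open map and maps their complements in $\operatorname{St}(F)$ onto their complements in $\mathbb R^j$. The cones correspond through the sign vectors of $w+sy$ for small $s>0$. Finally, $\pi b=0$. ∎

### B. Proofs of Section IV

Until the proof of Theorem 2, problems are reduced and starting points are admissible. We write $\mathcal C$ for the set of all effects.

Let $\delta_j(y)$ be the distance from $y$ to the union of the codimension-$j$ intersections of the hyperplanes $\ker\ell_H$. We call the codimension-two intersections *axes*. A point with $\delta_1>1$ lies in a wide chamber. We need one geometric observation.

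**(G)** Suppose a path stays within distance $s$ of a codimension-$j$ intersection $L$ and satisfies $\delta_{j+1}\ge C(s+1)$, with $C$ large. Then $|\ell_H|\ge c\,\delta_{j+1}$ along the path whenever $\ell_H|_L\neq0$. Moreover, the path lies in $\operatorname{St}(F)$ for one cone $F$ that is open in $L$.

Indeed, $\delta_{j+1}(y)\le\operatorname{dist}(y,L\cap\ker\ell_H)\le C'(s+|\ell_H(y)|)$. This gives the first claim and $|\ell_H(y)|>s+1$. Hence $\ell_H(y)-\kappa_H$ has constant sign along the path, equal to the sign of $\ell_H$ at the projection of $y$ onto $L$.

#### 1) Repeated trials

Let $n\in\{1,2\}$. Fix $r_0\ge2$ such that the open ball of radius $r_0$ meets every cell. For $r\ge4r_0$, let $\tau$ be the exit time from radius $r$. To *escape* is to reach radius $r$ before $r_0$, starting from radius $2r_0$. Let $q$ be its probability.

**Lemma 5 (Trials).** Start at radius at most $r_0$.

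(a) With probability at least $1-Cq$, some subpath before $\tau$ stays within radius $2r_0$ and has its effect in $K(\mathcal C)$.

(b) Let $\alpha\in K(\mathcal C)$ end in a wide chamber that contains the starting point. Let $\mathcal A$ be a set of effects such that, from every point of radius $2r_0$ in this chamber, escape with effect in $\mathcal A$ has probability at least $q/2$. Then $\mathbb P(\alpha X[0,\tau]\in\alpha\mathcal A)\ge c$.

*Proof.* A trial runs first to radius $2r_0$ and then to radius $r_0$ or $r$. Trials are repeated until one escapes.

In its first part, a trial hits a fixed small closed ball inside a chamber with probability at least $c$. From there, Lemma 1(b) and (F3) let it finish the first part with any prescribed effect ending in a wide chamber, again with probability at least $c$.

For (a), prescribe an element of $K(\mathcal C)$. The probability of escaping before the first success is at most $\sum_{i\ge1}(1-c)^iq$.

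For (b), use Lemma 2(b) to prescribe an effect that brings the accumulated product, including the initial factor $\alpha$, back to $\alpha$. Each trial that is begun then escapes with the required product with conditional probability at least $cq/2$. Trial $i$ is begun with probability $(1-q)^{i-1}$. Summing over these disjoint successes gives $c/2$. ∎

#### 2) Motion away from the axes

Put $\varepsilon=1/40$.

**Lemma 6 (Only Wall Passages).** Let $n\ge2$, let $r$ be large, and start in a wide chamber. With probability at least $1-r^{-\varepsilon}$, we have $X[0,t]\in\mathcal Q$ for every $t\le r^{2+\varepsilon}$ such that

$$
\min_{s\le t}\delta_2(X_s)\ge r^{1-\varepsilon}\quad\text{and}\quad\delta_1(X_t)\ge r^{1-2\varepsilon}.
$$

*Proof.* Consider the one-dimensional local problem of a wall $F$ on a time interval of length $\Delta$, from any starting point. We claim that, except with probability $C\Delta^{-1/8}$, the path ends outside $[-1,1]$ and either misses $[-1,1]$ or has its effect in $K(\mathcal C_F)$.

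Ending in $[-1,1]$ has probability at most $C\Delta^{-1/2}$. The first hitting time of $[-1,1]$ has density at most $1/s$ at each time $s>0$. It therefore falls in the last $\Delta^{1/2}$ time units with probability at most $C\Delta^{-1/2}$. After an earlier hit, apply Lemma 5(a) with outer radius $\Delta^{1/8}$. It fails with probability at most $C\Delta^{-1/8}$, and the exit takes longer than $\Delta^{1/2}$ with probability at most $\Delta^{-1/4}$. Since $K(\mathcal C_F)$ is an ideal, the claim follows.

Now cover $[0,r^{2+\varepsilon}]$ by at most $r^{7\varepsilon}+1$ consecutive intervals of length $\Delta=r^{2-6\varepsilon}$. Require the claim for every interval and every wall. Require also that the path on each interval has diameter at most $r^{1-2\varepsilon}/2$. The total failure probability is at most

$$
Cr^{7\varepsilon}\bigl(r^{-1/4+3\varepsilon/4}+e^{-cr^{2\varepsilon}}\bigr)\le r^{-\varepsilon}.
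$$

On the remaining event, $X$ is in a wide chamber at all interval endpoints. Let $t$ be as in the statement, and consider a complete interval before $t$. If $\delta_1>1$ throughout, its effect is an identity. Otherwise, (G) places the path in the star of a wall, and the claim makes its effect a wall passage. On the last, incomplete interval, $\delta_1\ge r^{1-2\varepsilon}/2>1$, so its effect is an identity. ∎

#### 3) Producing prescribed effects

Put $\mathbb A=\{1/2<\|y\|<2\}$. A *target* in a sector $S$ is a compact subset of $S\cap\overline{\mathbb A}$ that contains a piece of smooth hypersurface lying in $\mathbb A$ or in its outer sphere.

For a wall or ridge $F$, let $L=\operatorname{span}F$ and let $\pi_L$ be the orthogonal projection onto $L$. Fix a unit vector $w\in F$. Choose a power of two $\rho$ so small that

$$
V_F=\{y:\operatorname{dist}(y,L)\le2\rho,\ \|\pi_Ly-w\|\le2\rho\}
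$$

lies in $\mathbb A$ and misses every $\ker\ell_H$ not containing $L$. Then $rV_F\subset\operatorname{St}(F)$ for large $r$. An *entrance* is a target on which $\operatorname{dist}(y,L)=\rho$ and $\|\pi_Ly-w\|\le\rho$. Every sector adjacent to $F$ has one.

The components of $X$ along and normal to $L$ are independent. The former stays within $\rho r$ of its start for time $Cr^2$ with probability at least $c$. This gives a lifting rule.

**(L)** Start in $r$ times an entrance. Suppose that an event for the normal component has probability $q'$ and implies exit from radius $2\rho r$ by time $Cr^2$. Then, with probability at least $cq'$, the event occurs and $X$ stays in $rV_F$ until that exit.

**Lemma 7 (Steering).** Let $n\ge2$, and let $\alpha\in\mathcal Q$ lead from $\operatorname{St}(S)$ to $\operatorname{St}(S')$. Let $Y\subset S\cap\mathbb A$ be compact and $Z$ be a target in $S'$. For large $r$ and every start in $rY$, with probability at least $c$, the process reaches $rZ$ with accumulated effect $\alpha$, at a stopping time no later than its exit from $r\mathbb A$.

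*Proof.* For an identity, use the connectedness of $S\cap\mathbb A$, (F3) and Brownian scaling. By concatenation, it remains to treat one passage $\alpha$ at a wall $F$.

Move inside $\operatorname{St}(S)$ to a scaled entrance of $V_F$. The normal component reaches radius $r_0$ before $2\rho r$ with probability at least $1/2$, and its effect so far is an identity. Lemma 1(b) then produces $\alpha$, ending within radius $r_0$, with probability at least $c$. Apply Lemma 5(b) with $\mathcal A$ the set of identities. It shows that the effect at the exit from radius $2\rho r$ is $\alpha$ with probability at least $c$.

By (F1) and Markov's inequality, we may also require exit by time $Cr^2$. Apply (L). The endpoint lies in $r$ times a fixed compact subset of $S'\cap\mathbb A$, from which the identity case leads to $rZ$. ∎

#### 4) The planar problem

**Lemma 8 (Ridge Passages).** Let $n=2$, let $m$ be large, and let $\tau$ be the exit time from radius $2^m$.

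(a) Start in a wide chamber at radius $2^j$, where $j$ is an integer and $m/2\le j<m$. Then

$$
\mathbb P\bigl(X[0,\tau]\notin\mathcal Q\cup K(\mathcal Q)K(\mathcal C)K(\mathcal Q)\bigr)\le C(\ln m)^2/m .
$$

(b) Let $\alpha_1,\alpha_2\in K(\mathcal Q)$ and $\beta\in K(\mathcal C)$, with $\alpha_1\beta\alpha_2$ defined. Start at radius $2^{m-1}$ in the last cell of $\alpha_1$. With probability at least $c/m$,

$$
\alpha_1X[0,\tau]\in\alpha_1\beta\alpha_2\mathcal Q,\qquad\tau\le C4^m,\qquad\delta_1(X_\tau)\ge c2^m .
$$

*Proof.* A *step from level $i$* runs from radius $2^i$ to radius $2^{i\pm1}$. By (F1), the levels form a simple symmetric random walk.

Call a step *bad* if it ends where $\delta_1<2$, or if it starts in a wide chamber and has its effect outside $\mathcal Q$. By Lemma 6, (F1) and (F2), a step from a large level $i$ is bad with probability at most $\epsilon_i=C2^{-\varepsilon i}$, uniformly in its start. Choose $i_0$ so large that this bound holds for $i>i_0$, that $r_0=2^{i_0}$ is allowed in Lemma 5, and that

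$$
\sum_{i>i_0}2(i+1-i_0)\epsilon_i\le\tfrac12. \tag{3}
$$

Put $m'=m-i_0$. The escape probability in Lemma 5 is $q=1/m'$.

(a) A step from a large level $i$ ends in a fixed angular arc inside a sector, at level $i+1$, with probability at least $c$. By Lemma 7, the next step then has its effect in $K(\mathcal Q)$ with probability at least $c$.

Put $l=\lceil(\ln m)^2\rceil$. The expected number of visits to any level $i\ge0$ before $\tau$ is at most $2m$. We exclude three events.

1. A step before $\tau$ from a level at least $l$ is bad. This has probability at most $Cm2^{-\varepsilon l}$.
2. Some visit before $\tau$ to a level at least $m/2$ is followed by $l$ steps, none with effect in $K(\mathcal Q)$. Here the walk is continued beyond $\tau$ if needed. This has probability at most $Cm^2(1-c)^{\lfloor l/2\rfloor}$.
3. Level $l$ is reached before $\tau$, but no subpath before $\tau$ within radius $2r_0$ has its effect in $K(\mathcal C)$. By gambler's ruin and Lemma 5(a), this has probability at most $(l+C)/m'$.

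The sum of these bounds is $O((\ln m)^2/m)$. Suppose that none of the events occurs. If level $l$ is not reached, all steps have effects in $\mathcal Q$. Otherwise, the first $l$ steps and the last $l$ steps stay above level $l$. Each of these two blocks starts in a wide chamber, has all its step effects in $\mathcal Q$, and has one in $K(\mathcal Q)$. The subpath with effect in $K(\mathcal C)$ lies between the blocks. The ideal property gives (a).

(b) For the walk killed at $i_0$ and $m$, the expected number of visits to $i$ is $2(i-i_0)/m'$ from $m-1$, and at most $2$ from $i_0+1$. Let $\sigma$ be the hitting time of radius $r_0$, so that $\mathbb P(\sigma<\tau)=1/m'$. By (3), a bad step before $\sigma\wedge\tau$ has probability at most $1/(2m')$. Hence, with probability at least $1/(2m')$,

$$
\sigma<\tau,\qquad \zeta=X[0,\sigma]\in\mathcal Q,\qquad\delta_1(X_\sigma)\ge2 .
$$

By Lemma 2(b), choose $\zeta'$ with $\alpha_1\zeta\zeta'=\alpha_1$. The point $X_\sigma$ lies in a fixed compact subset of the wide chambers. Lemma 1(b) therefore produces $\zeta'\beta\alpha_2$, ending within radius $r_0$, with probability at least $c$. The accumulated product is now $\alpha_1\beta\alpha_2\in K(\mathcal C)$.

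From level $i_0+1$, the probability of escaping with some bad step is at most

$$
\sum_{i>i_0}2\epsilon_i\,\frac{i+1-i_0}{m'}\le\frac q2 .
$$

Thus Lemma 5(b) applies with $\mathcal A=\mathcal Q$. The first condition in (b) holds, together with $\sigma<\tau$, with probability at least $c/m$.

It remains to add the other two conditions. A step from level $i$ has mean duration at most $4^{i+1}$, and after it radius $r_0$ is reached before $\tau$ with probability at most $(m-i+1)/m'$. Therefore

$$
\mathbb E[\tau;\sigma<\tau]\le\sum_{i_0<i<m}\frac{2\cdot4^{i+1}(m-i+1)}{m'}+\frac{4^m}{m'}\le\frac{C4^m}{m}.
$$

Also, (F2) at time $\sigma$ gives $\mathbb P(\sigma<\tau,\ \delta_1(X_\tau)<s2^m)\le Cs/m$. With a large constant in the time bound and a small $s$, these conditions remove at most half of the probability obtained. ∎

#### 5) Proof of Theorem 1

Put $r=2^k$.

*Part (a).* For $\alpha\in Q$, apply Lemma 7 with the target $Z=2Y\cap\{\|y\|=2\}$. The cycle then ends at $\tau_{k+1}$ with effect $\alpha$.

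For $\alpha\in P$, write $\alpha=u\alpha_1\beta\alpha_2v$ with $u,v\in\mathcal Q$, $\alpha_1,\alpha_2\in K(\mathcal Q_R)$ and $\beta\in K(\mathcal C_R)$. Steer to an entrance of $V_R$ with effect $u\alpha_1$. Apply Lemma 8(b) to the local problem of $R$ with $2^m=2\rho r$, and lift by (L). With probability at least $c/k$, the accumulated effect is $u\alpha_1\beta\alpha_2\zeta$ with $\zeta\in\mathcal Q_R$, and the endpoint lies in $r$ times a fixed compact subset of $\mathbb A\cap\{\delta_1>0\}$. Choose $\zeta'\in\mathcal Q_R$ with $\alpha_2\zeta\zeta'=\alpha_2$, and steer to $Z$ with effect $\zeta'v$.

*Part (b).* By (F2), $\mathbb P(J>k+i)\le(1-c)^i$. Put $r_+=rk^{C_1}$ with $C_1$ large. Let $\mathcal G$ be the event that the cycle stays within radius $r_+$, that $T\le r^{2+\varepsilon}$, and that $\delta_3(X_t)\ge rk^{-3}$ for all $t$. Since $\delta_3(X_0)\ge cr$, the tail bound and (F1) give

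$$
\mathbb P(\mathcal G^c)\le Ck^{-3}.
$$

Put $j=\lceil(1-\varepsilon)k\rceil$. For an axis $L$, let $\sigma_L$ be the first time at distance $2^j$ from $L$. The local martingale $\log_2(\operatorname{dist}(X_t,L)/r)$, stopped at $\sigma_L\wedge T$, lies between $j-k$ and the integrable variable $J-k$. Optional stopping gives

$$
-C\le-(k-j)\,\mathbb P(\sigma_L\le T)+\mathbb E[J-k].
$$

With $\sigma=\min_L\sigma_L$, it follows that

$$
\mathbb P(\sigma\le T)\le C/k. \tag{4}
$$

We always have $\delta_1(X_T)\ge cr$. On $\mathcal G\cap\{\sigma>T\}$, Lemma 6 therefore gives $\xi\in Q$ outside an event of probability $r^{-\varepsilon}$. This proves (b).

*Part (c).* It remains to consider $\sigma\le T$ with $\delta_3(X_\sigma)\ge rk^{-3}$. By (G), the point $X_\sigma$ determines an axis $L$ and a ridge $R\subset L$. We may assume $\delta_1(X_\sigma)\ge r^{1-2\varepsilon}$ at a cost of $Cr^{-\varepsilon}$. For hyperplanes containing $L$, this follows from (F2) in $L^\perp$, and for the others it follows from (G).

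Put $m=k-\lceil4\log_2k\rceil$, so that $m/2\le j<m$. Let $\sigma'$ be the first time after $\sigma$ at distance $2^m$ from $L$. Then $T>\sigma'$, because $\delta_1(X_T)\ge cr$. On $\mathcal G$, (G) shows that $X$ stays in $\operatorname{St}(R)$ during $[\sigma,\sigma']$ and that $\delta_2(X_{\sigma'})=2^m$.

Given the past at $\sigma$, Lemma 8(a) shows that the effect of the projected path on $[\sigma,\sigma']$ lies outside $\mathcal Q_R\cup\mathcal R_R$ with probability at most $C(\ln k)^2/k$. From a point within radius $r_+$ with $\delta_2=2^m$, the probability that $\delta_2$ returns to $2^j$ before the exit from radius $r_+$ is at most

$$
C\,\frac{\ln(r_+/2^m)}{\ln(r_+/2^j)}\le C\,\frac{\ln k}{k}.
$$

By (4), these two failures contribute at most $C(\ln k)^2/k^2$.

Otherwise, on $\mathcal G$, Lemma 6 applies to $[0,\sigma]$ and to $[\sigma',T]$, with total failure probability at most $2r^{-\varepsilon}$. It gives $\xi\in\mathcal Q(\mathcal Q_R\cup\mathcal R_R)\mathcal Q$, and hence $\xi\in Q\cup P$. ∎

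#### 6) Proof of Theorem 2

Call a trajectory *typical* if it can be cut into consecutive compact time intervals with effects $\beta_1,e,\beta_2,e,\dots$, where every $e\beta_ie$ lies in $\mathcal D$. We first prove two claims for a reduced problem:

- (T1) Almost surely, some tail of the trajectory is typical.
- (T2) From every point of some open ball in $O$, the whole trajectory is typical with probability at least $3/4$.

*Dimensions up to two.* Here $\mathcal D=\mathcal C$, and dimension zero is trivial. In dimensions one and two, $X$ returns to a fixed small ball in $O$ at arbitrarily large times. After each return, it produces $e$ in unit time with probability at least $c$, by Lemma 1(b). Both claims follow.

*Regular sequences.* Let $n\ge3$. Consider successive cycles with effects $\xi_1,\xi_2,\dots$ and starting levels $k_1<k_2<\cdots$. The level increments are dominated by independent geometric variables. Thus $k_i=O(i)$ and $\sum_i1/k_i=\infty$ almost surely.

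Let $N$ be the set of loops at $O$ in $K(\mathcal Q)$. Every element of $K(\mathcal Q)$ has a factor in $N$, so the loops of $\mathcal D$ at $O$ are exactly

$$
\bigcup_{j\ge0}N(PN)^j. \tag{5}
$$

Call $(\xi_i)$ *regular* if all terms lie in $Q\cup P$ and any two terms outside $Q$ are separated by a term in $N$.

By Theorem 1(a), the wait for a term in $N$ has conditional mean at most $1/c$. By Theorem 1(b), the conditional probability that $\xi_i\notin Q$ and that another term outside $Q$ precedes the next term in $N$ is therefore at most $C/k_i^2$. Together with Theorem 1(c), this gives

$$
\mathbb P\bigl((\xi_i)\text{ is not regular}\bigr)\le C\sum_{k\ge k_1}\frac{(\ln k)^2}{k^2}. \tag{6}
$$

A product $\beta$ of consecutive terms of a regular sequence lies in $Q$ or in some $P(NP)^j$. By (5), $e\beta e\in\mathcal D$.

*Occurrences of $e$.* By (5), write $e=\nu_0\mu_1\nu_1\cdots\mu_j\nu_j$ with $\nu_t\in N$ and $\mu_t\in P$. We attempt to produce this product in stages. Stage zero asks that the next term be $\nu_0$, which has conditional probability at least $c$.

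At stage $t\ge1$, the product so far is $\nu_0\mu_1\cdots\nu_{t-1}\zeta$ with $\zeta\in Q$. Lemma 2(b) gives $\zeta'\in Q$ with $\nu_{t-1}\zeta\zeta'=\nu_{t-1}$. The stage is completed if the next term is $\zeta'\mu_t\nu_t\in P$. Any other term outside $Q$ aborts the attempt, and any other term in $Q$ updates $\zeta$.

At cycle $i$, completion has conditional probability at least $c/k_i$, and aborting has conditional probability at most $C/k_i$. Since $\sum1/k_i=\infty$, the conditional Borel–Cantelli lemma shows that the stage ends almost surely. Comparing the two probabilities shows that it is completed with probability at least $c/(c+C)$.

Each attempt thus ends almost surely and succeeds with conditional probability bounded below. Repeating the attempts gives infinitely many disjoint blocks with product $e$. Hence a regular sequence almost surely yields a typical trajectory.

Taking $k_1$ large in (6) proves (T2). By (F2), from any start we have $X_{\tau_k}\in2^kY$ for infinitely many $k$. Since the bound (6) tends to zero, (T1) follows.

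*The general case.* Normalize the coordinates as in Section III-C. The label is constant until $X$ leaves a small ball about $x$, and the exit distributions from points of this ball are mutually absolutely continuous. We may therefore assume $x\in E_x$.

Since $X_t/t\to b$, the process eventually stays in $\operatorname{St}(F_0)$. Apply (T1) to the local problem of $F_0$. By Lemma 2(d), almost every trajectory has the truth value of $ue^\omega$ for some $u$ from $E_x$ to $O$. This proves the "only if" part of (a).

Conversely, suppose $ue^\omega\models\varphi$. Choose an open ball $Y'\subset O$ that projects into the ball of (T2). If $b\ne0$, translate it far along $b$. Then, from each of its points, $X$ stays in $\operatorname{St}(F_0)$ forever with probability at least $3/4$. By Lemma 1(b), with positive probability $X[0,1]=ue$ and $X_1\in Y'$. The remaining trajectory is then typical with probability at least $1/2$, and Lemma 2(d) shows that $\varphi$ holds.

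Part (b) is part (a) for the complement of $\varphi$, which $\eta$ also recognizes. ∎

### C. Proofs of Section V

**Proof of Lemma 4.** Suppose $s\to z\to t$ with $z=(E,h,\theta)$ central. Take an element of $K(\mathcal S)$ starting at $E$. By (C1), extend it to a loop $\alpha\in K(\mathcal S)$ that fixes $h$. There is a configuration $z'$ with $\bar z'=\bar z$ and $z'\xrightarrow{\alpha}z$. By (C2), $z\to z'$. The run $s\to z\to z'\xrightarrow{\alpha}z\to t$ has its effect in $K(\mathcal S)$.

Conversely, let $s\xrightarrow{\alpha}t$ with $\alpha\in K(\mathcal S)$. Choose an idempotent loop $e\in K(\mathcal S)$ and write $\alpha=ueeev$. Let $z_1,z_2,z_3$ be the configurations after the three factors $e$. They have a common letter $h$, and $\eta_h(e)$ is idempotent. Hence $z_1=z_2$. Calling this configuration $z$, we have $z\xrightarrow{e}z$ and $s\to z\to t$. Lemma 2(b) and $h\cdot e=h$ give (C1).

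For (C2), let $z'\xrightarrow{\beta}z$ and $\bar z\xrightarrow{\beta_0}\bar z'$. The loop $\lambda=e\beta_0\beta e$ fixes $h$, and $\lambda^i=e$ for some $i\ge2$ by Lemma 2(c). Factor the run $z\xrightarrow{e}z$ as

$$
z\xrightarrow{\lambda^{i-1}e\beta_0}z_a\xrightarrow{\beta}z_b\xrightarrow{e}z .
$$

Forward determinism gives $\bar z_a=\bar z'$ and $\bar z_b=\bar z$. Backward determinism then gives $z_b=z$ and $z_a=z'$. Thus $z\to z'$. ∎

**Proof of Theorem 3.** *Membership.* We claim that $\varphi$ has positive probability exactly when there are $h',p,p_0,I,I_0$ such that:

1. $\varphi\in p_0$, and some effect relates $(E_x,h,(p_0,I_0))$ to $(O,h',(p,\varnothing))$.
2. Some element of $K(\mathcal D)$ relates $(O,h',(p,I))$ to $(O,h',(p,\varnothing))$.
3. Either $I$ contains all flags, or $I=\varnothing$ and $p$ is the set of subformulas true on $(h')^\omega$.

Suppose these conditions hold, with effects $u$ and $\zeta$. The tableau property gives $u\zeta^\omega\models\varphi$, where the case $I=\varnothing$ means that switching stops. Apply Theorem 2 to an idempotent power of $\zeta$.

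Conversely, take $ue^\omega\models\varphi$ from Theorem 2. Replace $u$ by $ue$, so that $e$ fixes $h'=h\cdot u$. The true subformulas along the resulting ultimately periodic trace satisfy conditions 1–3.

Cells and cones are sign vectors. Their existence, dimension and incidence are checked by linear programming, and configurations have polynomial size. By Lemma 1(a), the relations of the set of all effects and of each $\mathcal C_F$ are reachability relations along elementary effects.

Unions and products of sets of effects correspond to unions and compositions of relations. Arbitrary finite products correspond to transitive closure. Lemma 4 expresses the relation of $K(\mathcal S)$ by a fixed first-order formula in that of $\mathcal S$. Definition 1 nests these operations to a bounded depth, with a wall or ridge as a parameter of polynomial size. Each operation preserves polynomial space, by Savitch's theorem.

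Positive satisfaction is therefore in PSPACE. Negating the formula handles almost-sure satisfaction.

*Hardness.* Satisfiability of LTL on finite words is PSPACE-complete [19]. Given such a formula $\psi$, add propositions $\mathit{tick}$ and $\mathit{stop}$. Give each proposition its own independent Brownian coordinate, with thresholds $\pm1$, and start at $(0,\varnothing)$. Put $\mathit{mark}=\mathit{tick}\wedge\neg\mathit{stop}$ and

$$
\operatorname{first}(\chi)=(\neg\mathit{mark}\wedge\neg\mathit{stop})\,\mathcal U\,(\mathit{mark}\wedge\chi).
$$

Translate $\psi$ by keeping propositions and Boolean connectives and setting

$$
(\bigcirc\chi)'=\bigcirc\operatorname{first}(\chi'),
$$

$$
(\chi_1\,\mathcal U\chi_2)'=\bigl(\neg\mathit{stop}\wedge(\mathit{mark}\Rightarrow\chi_1')\bigr)\,\mathcal U\,(\mathit{mark}\wedge\chi_2').
$$

The formula $\Diamond\mathit{stop}\wedge\operatorname{first}(\psi')$ has linear size. It says that a stop occurs and that the marked letters before the first stop form a model of $\psi$. By Lemma 1(b), every nonempty finite word arises as these marked letters with positive probability. Hence the formula has positive probability exactly when $\psi$ is satisfiable. PSPACE is closed under complement, so both questions are hard. ∎

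**Proof of Theorem 4.** *The case $d\le2$.* Run a lazy random walk from $E_x$ on the incidence graph of chambers and facets, and update the letter along it. At each visit to $O$, let it commit with probability $1/2$ to use only cells of $\operatorname{St}(F_0)$ from then on.

The walk commits almost surely, and every effect from $E_x$ to $O$ is a possible effect at the commitment time. Afterwards, all its effects lie in $\mathcal D$, and it produces $e$ infinitely often. By Lemma 2(d), it obeys the criterion of Theorem 2 for every specification. Observe it at label changes, with an absorbing state for each letter in case no further change occurs. This finite chain does not depend on the specification and is a finite abstraction.

*The case $d\ge3$.* Choose propositions $1,2,3$ whose functionals are independent and vanish on $b$, and record only their switches. For each $j\ge1$, the following properties are expressible in LTL:

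- (i) The factor $12^j3$ occurs finitely often.
- (ii) Factors in $12^+3$ occur infinitely often.

By Theorem 2, it suffices to check each on the repetition of one representative of $e$, built from passages according to (2). By independence of the functionals, at most one of the three propositions can switch in the star of a wall, and at most two in the star of a ridge.

Using the definition of a minimal ideal, choose the representative with two features. First, every passage at a wall in $\ker\ell_i$ switches $i$ more than $j$ times, for $i=1,2,3$. Second, both outer parts of each passage at a ridge $R$ include passages at all walls around $R$.

A maximal run of exactly $j$ switches of $2$ then contains no switch from a wall passage. It must meet the middle part of a passage at a ridge $R\subset\ker\ell_2$. Both outer parts of that passage contain switches of $2$ outside the run. The run and its two neighbouring switches therefore lie in this one ridge passage, so the neighbours cannot be $1$ and $3$. This proves (i) almost surely.

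For (ii), insert into a factor from $K(\mathcal Q)$ a sequence of wall passages that crosses $\ker\ell_1$, $\ker\ell_2$ and $\ker\ell_3$ once each, in this order. This produces a factor in $12^+3$ in every period.

Now suppose a finite Markov chain satisfies (ii) almost surely. Some reachable bottom component then contains a finite path that produces $12^j3$ for one fixed $j$. Once that component is entered, the path is almost surely traversed infinitely often. The chain therefore violates (i) with positive probability and is not a finite abstraction. ∎
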